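\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm, geometry, enumitem, mathptmx}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\enc}{\mathit{enc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\Rdec}{R_{\mathit{dec}}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\done}{{\checkmark}}
\newcommand{\seq}{\mathbin{;}}
\newcommand{\val}{\mathit{val}}
\newcommand{\tree}{\mathit{tree}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Mod}{\mathcal{M}}

\title{On the Undecidability of the Common Term Problem\\ Modulo Decryption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Common Term (CT)} problem asks whether two ground substitutions agree, modulo a theory, on some term built from their variables. We prove that it is undecidable modulo the single rule $\dec(\enc(x,y),y)\to x$. More generally, we classify the constructor-based systems that have no constants and one rule per destructor, with a variable as its right-hand side. For such a system, CT is decidable in polynomial time if every rule is a plain selector, and is undecidable otherwise. Two related problems behave differently: the fixed point problem is decidable for all finite subterm-convergent systems, and the common equation problem modulo the decryption rule is decidable in polynomial time.
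\end{abstract}

\section{Introduction}

In unification one is given terms and looks for a substitution. Ak\c{c}am, Hono and Narendran~\cite{AHN} studied three dual problems, in which one is given substitutions and looks for terms. The first models the search for an expression that the body of a loop leaves unchanged. Below, $R$ is a rewrite system over a signature~$\Sigma$, and $X$ is a finite non-empty set of variables. The substitutions may contain \emph{free constants}, which do not belong to~$\Sigma$ and so cannot occur in a solution.

\bigskip\noindent
{\large\bf Fixed Point Problem (FP)}
\begin{description}[align=left]
\item[Input:] A substitution $\theta$ with domain $X$.
\item[Question:] Is $\theta(t)\approx_R t$ for some non-ground $t\in T(\Sigma,X)$?
\end{description}

\noindent
\underline{Example 1}: Our running theory is the usual one for symmetric encryption, over $\Sigma=\{\enc,\dec\}$:
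\[ \Rdec=\{\,\dec(\enc(x,y),y)\to x\,\}. \]
The substitution $\{x\mapsto \enc(\dec(x,y),\enc(y,y)),\ y\mapsto \enc(y,y)\}$ re-encrypts a message under a new key. The plaintext $\dec(x,y)$ is a fixed point.

\bigskip\noindent
{\large\bf Common Term Problem (CT)}
\begin{description}[align=left]
\item[Input:] Ground substitutions $\theta_1,\theta_2$ with domain $X$.\footnote{In~\cite{AHN} the domains may differ. This is no more general, since a variable missing from one domain can be bound there to a new free constant.}
\item[Question:] Is $\theta_1(t)\approx_R\theta_2(t)$ for some non-ground $t\in T(\Sigma,X)$?
\end{description}

\noindent
\underline{Example 2}: Modulo $\Rdec$, the substitutions
\[ \theta_1=\{x\mapsto a,\ y\mapsto b,\ z\mapsto c\},\qquad
   \theta_2=\{x\mapsto \dec(\enc(a,b),c),\ y\mapsto d,\ z\mapsto d\} \]
have the common term $\dec(\enc(x,y),z)$. Its decryption fails under $\theta_1$ and succeeds under~$\theta_2$. Note that a failed decryption is an ordinary term.

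\bigskip\noindent
{\large\bf Common Equation Problem (CE)}
\begin{description}[align=left]
\item[Input:] Substitutions $\theta_1,\theta_2$ with domain $X$.
\item[Question:] Are there $s,t\in T(\Sigma,X)$ with $s\not\approx_R t$ and $\theta_i(s)\approx_R\theta_i(t)$ for $i=1,2$?
\end{description}

The main theorem of~\cite{AHN} is that CT is undecidable for convergent dwindling string rewriting systems. These are subterm-convergent, and the reason given there for studying them is the use of subterm-convergent theories for encryption, signatures and hashing. However, the rewrite system in that proof encodes an instance of the generalized Post correspondence problem. The theorem therefore leaves open whether CT is decidable for the cryptographic theories themselves. It also leaves open whether FP, which reduces to CT~\cite{AHN}, is undecidable for subterm-convergent term rewriting systems.

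We show that CT is undecidable already for~$\Rdec$. The same proof applies to every \emph{destructor system} that has a rule other than a \emph{selector} (Theorem~\ref{thm:ct}); both notions are defined in the next section. For each remaining destructor system, CT is decidable in polynomial time (Theorem~\ref{thm:sel}). The undecidability does not extend to the other two problems. FP is decidable for all finite subterm-convergent systems (Theorem~\ref{thm:fp}), and CE modulo $\Rdec$ is decidable in polynomial time (Theorem~\ref{thm:ce}).

\section{Definitions}

We use the standard notation of term rewriting~\cite{BN}. Signatures and rewrite systems are finite. We write $u|_o$ for the subterm of $u$ at position~$o$, and $u\nf$ for the normal form of~$u$. We abbreviate $\approx_R$ to~$\approx$, and reserve $=$ for identity of terms. The empty string is~$\lambda$, and $\Nat$ contains~$0$. Sums of sets of numbers are taken elementwise.

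A term rewriting system $R$ is called:
\begin{itemize}
\item[-] \emph{subterm-convergent} if it is convergent and each right-hand side is a proper subterm of its left-hand side or an irreducible ground term;
\item[-] a \emph{destructor system} if $\Sigma$ has no constants and is partitioned into \emph{constructors} and \emph{destructors}, and $R$ consists of one rule $d(p_1,\dots,p_r)\to x$ for each destructor~$d$. Here the $p_i$ are built from constructors and variables, and $x$ is one of their variables.
\end{itemize}
A destructor system decreases size and has no non-trivial critical pairs, so it is subterm-convergent. Constants are excluded to avoid trivial solutions: if the signature of $\Rdec$ had a constant~$a$, then $\dec(\enc(a,x),x)$ would solve every instance of CT.

For each rule $l\to x$ of a destructor system we fix a position of $x$ in~$l$, the \emph{result position}. A term $u$ \emph{follows $l$ to} a position $o$ of $l$ if $u$ and $l$ have the same symbol at every proper prefix of~$o$. The rule is a \emph{selector} if $l$ is linear and every occurrence of a function symbol in $l$ is at a prefix of the result position. For instance, $\mathit{fst}(\mathit{pair}(x,y))\to x$ is a selector. None of the following rules is:
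\begin{equation}\label{eq:rules}
\begin{gathered}
\dec(\enc(x,y),y)\to x,\qquad \mathit{adec}(\mathit{aenc}(x,\mathit{pk}(y)),y)\to x,\\
\mathit{check}(\mathit{sign}(x,y),\mathit{pk}(y))\to x,\qquad f(x,x)\to x,\qquad d(x,c(y))\to x.
\end{gathered}
\end{equation}

A \emph{unary conjunctive grammar} in binary normal form~\cite{Okh01} has finitely many rules of the forms
\[ A\to 1 \qquad\text{and}\qquad A\to (B_1+C_1)\,\&\cdots\&\,(B_j+C_j)\quad(j\ge1), \]
where we identify a string over one letter with its length. It assigns a set $L(A)$ of positive integers to each nonterminal~$A$. These are the least sets such that $1\in L(A)$ for each rule of the first form, and $\bigcap_i\,(L(B_i)+L(C_i))\subseteq L(A)$ for each rule of the second.

\section{Fixed Point Problem}

For convergent string rewriting systems, Ak\c{c}am et al.~\cite{ACHNP} proved that FP is undecidable in general and decidable in polynomial time in the dwindling case. We extend decidability, without the time bound, to terms. The idea is that a smallest fixed point appears when $\theta$ is iterated on its own subterms, and that one can recognize when this iteration will produce no further fixed points.

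Let $R$ be subterm-convergent. Treat variables outside $X$ as constants, and put $\varphi(u)=\theta(u)\nf$. Call an irreducible non-variable term $g(u_1,\dots,u_r)$ \emph{rigid} if $g(\varphi(u_1),\dots,\varphi(u_r))$ is irreducible. Let $K$ consist of all subterms of the terms $x$ and $\varphi(x)$, for $x\in X$, and of the irreducible ground right-hand sides of~$R$.

\begin{lemma}\label{lem:sub}
If $t$ is irreducible, then every subterm of $\varphi(t)$ lies in $K$ or equals $\varphi(s)$ for a rigid subterm $s$ of~$t$.
\end{lemma}

\begin{proof}
We use induction on~$t$. The claim is clear for variables, so let $t=g(t_1,\dots,t_r)$. If $t$ is rigid, each proper subterm of $\varphi(t)$ is a subterm of some~$\varphi(t_i)$. Otherwise $g(\varphi(t_1),\dots,\varphi(t_r))$ is reducible at the root. Then $\varphi(t)$ is a subterm of some $\varphi(t_i)$ or an irreducible ground right-hand side.
\end{proof}

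Put $O_n=\bigcup_{i\le n}\varphi^i(K)$ and $O=\bigcup_n O_n$, and let $D_n=O_n\smallsetminus O_{n-1}$ for $n\ge1$. By Lemma~\ref{lem:sub} and induction, each $O_n$ is closed under subterms, and
\begin{equation}\label{eq:new}
D_{n+1}\subseteq\{\varphi(s)\mid s\in D_n,\ s\text{ rigid}\}.
\end{equation}

\begin{lemma}\label{lem:orbit}
A smallest irreducible non-ground $t\in T(\Sigma,X)$ with $\varphi(t)=t$ belongs to~$O$.
\end{lemma}

\begin{proof}
The term $t$ is not rigid, for otherwise a non-ground argument of $t$ would be a smaller fixed point. Put $s_0=t$. As long as $s_i\notin K$, Lemma~\ref{lem:sub} gives a rigid subterm $s_{i+1}$ of $t$ with $\varphi(s_{i+1})=s_i$. If this went on forever, we would have $s_i=s_j$ for some $i<j$. Applying $\varphi^i$ would give $t=s_{j-i}$, which is rigid. So some $s_i$ lies in~$K$, and $t=\varphi^i(s_i)$.
\end{proof}

For $n\ge1$ we define a term graph~$G_n$. Its nodes are the elements of $O_{n-1}$ and of $D_n\times\Nat$. We identify $(u,0)$ with~$u$, so that every element of $O_n$ is a node. For $v\in O_{n-1}$ and $u\in D_n$ let
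\[ \psi(v)=\varphi(v),\qquad \psi(u,j)=(u,j+1),\qquad \val(v)=v,\qquad \val(u,j)=\varphi^j(u). \]
Then $\val\circ\psi=\varphi\circ\val$. A node in $O_{n-1}$ has its root symbol as label and its arguments as children. The node $(g(u_1,\dots,u_r),j)$ has label $g$ and children $\psi^j(u_1),\dots,\psi^j(u_r)$.

A child of $(u,j)$ lies in $O_{n-1}$, or has second component less than~$j$, or is $(u',j)$ for a proper subterm $u'$ of~$u$. Hence every node $v$ unfolds to a finite term $\tree(v)$, and by induction $\tree(v)\approx\val(v)$. We call $G_n$ \emph{reduced} if
\begin{enumerate}[label=(\roman*)]
\item no two nodes have the same label and the same sequence of children, and
\item no left-hand side of $R$ matches at a node, where a match must send all occurrences of a variable to the same node.
\end{enumerate}
Equivalently, the terms $\tree(v)$ are pairwise distinct and irreducible.

\begin{lemma}\label{lem:graph}
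It is decidable whether $G_n$ is reduced, and some $G_n$ is reduced. If $G_n$ is reduced, then every $t\in O$ with $\varphi(t)=t$ lies in~$O_{n-1}$.
\end{lemma}

\begin{proof}
For $v\in O_n$, the sequence $\psi^j(v)$ is either ultimately periodic inside $O_{n-1}$, or of the form $(u,j-j_0)$ for all $j\ge j_0$. We can compute this description. Thus (i) and~(ii) can be written effectively as sentences of Presburger arithmetic, which is decidable.

By~\eqref{eq:new}, there is an $n$ such that $|D_i|$ is constant for $i\ge n$. For these~$i$, again by~\eqref{eq:new}, all elements of $D_i$ are rigid and $\varphi$ maps $D_i$ bijectively onto~$D_{i+1}$. So on $G_n$ the map $\val$ is injective, and rigidity gives $\tree=\val$. Hence $G_n$ is reduced.

Finally, let $G_n$ be reduced. The terms $\tree(v)$ and $\val(v)$ are equivalent and irreducible, hence equal, so $\val$ is injective. In particular $\val(u,j)\ne\val(u,j+1)$, so no $\val(u,j)$ is fixed by~$\varphi$. The image of $\val$ contains $K$ and is closed under~$\varphi$, so it contains~$O$. The last claim follows.
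\end{proof}

\begin{theorem}\label{thm:fp}
The FP problem is decidable for subterm-convergent term rewriting systems, even when the system is part of the input.
\end{theorem}

\begin{proof}
A non-ground term with a ground normal form is always a solution. Such a term exists exactly when $\Sigma$ has a constant and some rule erases a variable. To decide whether there is a solution with a non-ground normal form, find an $n$ for which $G_n$ is reduced. By Lemmas~\ref{lem:orbit} and~\ref{lem:graph}, it suffices to test the finitely many terms in $O_{n-1}\cap T(\Sigma,X)$.
\end{proof}

\section{Common Term Problem}

For convergent string rewriting systems, CT is decidable in polynomial time in the monadic case~\cite{OND}. It is undecidable in the length-reducing case~\cite{Otto}, even for a fixed system~\cite{OND}, and in the dwindling case~\cite{AHN,ACHNP}. These undecidability proofs design the rewrite system for the purpose. When the system is prescribed, the computation has to be placed in the substitutions.

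\subsection{Destructor systems with a rule that is not a selector}

We reduce from the following problem. The lemma is a short consequence of a theorem of Je\.z and Okhotin~\cite{JO}, and is derived in the appendix.

\begin{lemma}\label{lem:grammar}
There are an integer $k\ge2$ and a unary conjunctive grammar in binary normal form, with nonterminals $A_1$ and~$A_2$, for which the set
\[ H=\{\,n\in\Nat\mid (L(A_1)+k^n)\cap L(A_2)\ne\emptyset\,\} \]
is undecidable.
\end{lemma}

Fix this grammar, and let $J\ge2$ bound the number of conjuncts in its rules. Let $R$ be a destructor system with a rule $l\to x$ that is not a selector, and let $o_0$ be the result position of that rule. We choose positions $o_1,o_2$ of $l$ as follows.
\begin{description}[align=left]
\item[Case 1:] $l$ is not linear. Let $o_1\ne o_2$ be positions of the same variable, with $o_2\ne o_0$.
\item[Case 2:] $l$ is linear. Let $o_1=o_0$. Among the positions of function symbols that are not prefixes of~$o_0$, let $o_2$ be a deepest one. Then $l|_{o_2}$ is a constructor $c$ applied to variables.
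\end{description}
Let $u\cdot v$ be the term obtained from $l$ by putting $v$ at position $o_2$ and $u$ at all remaining variable positions. For $\Rdec$ we may take $u\cdot v=\dec(\enc(u,u),v)$. For all terms $u$ and~$v$,
\begin{equation}\label{eq:dot}
u\cdot u\approx u\quad\text{in Case 1},\qquad\qquad u\cdot c(v,\dots,v)\approx u\quad\text{in Case 2}.
\end{equation}

A \emph{task} is a nonterminal or the symbol~$\done$. The \emph{labels} are $\#$, $\$$, and a symbol $\hat C$ for each task~$C$. \emph{Processes} are built from tasks with the abbreviations
\[ u\seq C \;=\; u\cdot\hat C,\qquad\qquad u\wedge v\;=\;u\cdot(v\cdot\#). \]
They stand for sequential and parallel composition. All three operations associate to the left. Each process $e$ has a set $\sem{e}\subseteq\Nat$ of \emph{running times}:
\begin{align*}
\sem{\done}&=\{0\}, & \sem{A}&=\{4m-3\mid m\in L(A)\},\\
\sem{u\seq C}&=\sem{u}+1+\sem{C}, & \sem{u\wedge v}&=\sem{u}\cap\sem{v}.
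\end{align*}
For $n\in\Nat$ let
\[ e_n=\bigl((A_1\underbrace{{}\seq\done\seq\cdots\seq\done}_{4k^n\text{ times}})\wedge A_2\bigr)\seq\done . \]
Then $\sem{e_n}\ne\emptyset$ if and only if $n\in H$.

We now construct the instance of CT. Its free constants are $b,h,z,a_1,\dots,a_5$, together with two copies $\gamma^0,\gamma^1$ of every task and label~$\gamma$. If $e$ is built from tasks and labels, then $e^i$ is the ground term in which they all carry the superscript~$i$. The instance is given by three classes of \emph{moves}, which are pairs of ground terms.

The Class~I moves are the pairs $(e^i,f^{1-i})$, where $i\in\{0,1\}$ and $(e,f)$ is one of
\[
\begin{array}{ll}
(\ell,\ \ell) & \text{for each label }\ell,\\[2pt]
(A,\ \done) & \text{for each rule }A\to1,\\[2pt]
\bigl(A,\ ((B_1\seq C_1)\wedge\dots\wedge(B_j\seq C_j))\seq\done\bigr) & \text{for each rule }A\to(B_1+C_1)\,\&\cdots\&\,(B_j+C_j),\\[2pt]
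\bigl((\underbrace{\done\wedge\dots\wedge\done}_{j\text{ times}})\seq C,\ C\bigr) & \text{for each task }C\text{ and }1\le j\le J.
\end{array}
\]
The Class~II moves are
\[ \bigl(b,\ (e_n\cdot\$)^0\bigr),\qquad \bigl((\done\cdot\$)^i,\ h\bigr)\quad(i=0,1),\qquad (a_i,\ a_j\cdot b)\quad(1\le i,j\le5). \]
The Class~III moves depend on the case:
\[
\begin{array}{ll}
\text{Case 1:} & (h,\ a_i),\qquad (a_i,\ a_j),\qquad (a_i,\ a_j\cdot a_i)\qquad(1\le i,j\le 5,\ i\ne j);\\[2pt]
\text{Case 2:} & (h,\ c(z,\dots,z)).
\end{array}
\]
The set $X$ has one variable for each move $(u,u')$, which $\theta_1$ maps to $u$ and $\theta_2$ maps to~$u'$. Only the first Class~II move depends on~$n$.

Write $u\Rightarrow u'$ if $\theta_1(t)\approx u$ and $\theta_2(t)\approx u'$ for some $t\in T(\Sigma,X)$. The instance is solvable exactly when $u\Rightarrow u$ for some~$u$. The relation $\Rightarrow$ contains the moves, and
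\begin{equation}\label{eq:par}
u\Rightarrow u'\ \text{ and }\ v\Rightarrow v'\quad\text{imply}\quad u\cdot v\Rightarrow u'\cdot v'.
\end{equation}
In~\eqref{eq:par} both factors must advance. We use this to run the conjuncts of a rule in lockstep, much as the alternating pushdown automata of Aizikowitz and Kaminski do~\cite{AK}.

\begin{lemma}\label{lem:run}
If $n\in H$, then there is a chain $b=b_0\Rightarrow b_1\Rightarrow\dots\Rightarrow b_N=h$.
\end{lemma}

\begin{proof}
Write $e\leadsto f$ if $e^i\Rightarrow f^{1-i}$ for $i=0,1$. Labels satisfy $\ell\leadsto\ell$. So by~\eqref{eq:par}, if $u\leadsto u'$ and $v\leadsto v'$, then
\[ u\seq C\leadsto u'\seq C,\qquad u\wedge v\leadsto u'\wedge v',\qquad u\cdot\$\leadsto u'\cdot\$ . \]

We show by induction on $m$ that $m\in L(A)$ implies $A\leadsto^{4m-3}\done$. If $m=1$, then $A\to1$ is a rule and the claim is clear. If $m>1$, there is a rule $A\to(B_1+C_1)\,\&\cdots\&\,(B_j+C_j)$ with $m=p_i+q_i$, $p_i\in L(B_i)$ and $q_i\in L(C_i)$ for all~$i$. By induction,
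\[ B_i\seq C_i\ \leadsto^{4p_i-3}\ \done\seq C_i\ \leadsto\ C_i\ \leadsto^{4q_i-3}\ \done . \]
This takes $4m-5$ steps for every~$i$. Therefore
\[ A\ \leadsto\ ((B_1\seq C_1)\wedge\dots\wedge(B_j\seq C_j))\seq\done\ \leadsto^{4m-5}\ (\done\wedge\dots\wedge\done)\seq\done\ \leadsto\ \done . \]

Now let $m\in L(A_1)$ and $m+k^n\in L(A_2)$. Both conjuncts of $e_n$ reach $\done$ in $4m-3+4k^n$ steps, so $e_n\leadsto^*(\done\wedge\done)\seq\done\leadsto\done$. Hence $e_n\cdot\$\leadsto^*\done\cdot\$$, and the Class~II moves complete the chain.
\end{proof}

Next we turn the chain into a common term. Case~2 uses the familiar device of matching a sequence against its own shift; see, e.g.,~\cite{Pla}. Case~1 is a special case of the phenomenon in Ol\v{s}\'ak's local loop lemma~\cite{Ols}, and we use his method of labelling the leaves of a complete tree. The Class~III moves are chosen to make the labelling simple.

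\begin{lemma}\label{lem:yes}
If $n\in H$, then $u\Rightarrow u$ for some term~$u$.
\end{lemma}

\begin{proof}
Take the chain of Lemma~\ref{lem:run}. In Case~2 let $u=a_1\cdot b_0\cdot b_1\cdots b_N$. We have $a_1\Rightarrow a_1\cdot b_0$ and $b_N\Rightarrow c(z,\dots,z)$, so \eqref{eq:par} and~\eqref{eq:dot} give
\[ u\ \Rightarrow\ (a_1\cdot b_0)\cdot b_1\cdots b_N\cdot c(z,\dots,z)\ \approx\ u . \]

In Case~1 let $M=N+1$ and consider the binary strings of length~$2M$. The \emph{successors} of $\delta w$, where $\delta\in\{0,1\}$, are $w0$ and~$w1$. A string has \emph{age}~$j$, for $0\le j\le N$, if it ends in $0^M1v$ with $|v|=j$. Since $N<M$, a string has at most one age, and a string ending in $0^M$ has none. For $j<N$, a successor of $\delta w$ has age $j+1$ exactly when $\delta w$ has age~$j$. It has age $0$ exactly when it is $w1$ and $w$ ends in~$0^M$.

Put $\kappa(v)=b_j$ for each string $v$ of age~$j$. To each string without an age assign a value $\kappa(v)\in\{a_1,\dots,a_5\}$, so that two distinct such strings get different values whenever one is a successor of the other. This can be done greedily, since a string has two successors and two predecessors. We claim that
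\begin{equation}\label{eq:shift}
\kappa(\delta w)\Rightarrow\kappa(w0)\cdot\kappa(w1)\qquad\text{for all }\delta\in\{0,1\},\ |w|=2M-1 .
\end{equation}
There are five possibilities.
\begin{itemize}
\item[-] If $\delta w$ has age $j<N$, use $b_j\Rightarrow b_{j+1}\approx b_{j+1}\cdot b_{j+1}$.
\item[-] If $\delta w$ has age $N$, neither successor has an age. Use $h\approx h\cdot h\Rightarrow a_j\cdot a_{j'}$.
\item[-] If $\delta w$ ends in $0^M$, then \eqref{eq:shift} is a move $(a_i,\ a_j\cdot b)$.
\item[-] If $\delta w=1^{2M}$, then \eqref{eq:shift} is a move $(a_i,\ a_j\cdot a_i)$ with $j\ne i$.
\item[-] Otherwise $\delta w$ and its successors have no age, and both successors differ from~$\delta w$. Use $a_i\approx a_i\cdot a_i\Rightarrow a_j\cdot a_{j'}$, where $j,j'\ne i$.
\end{itemize}

Extend $\kappa$ to shorter strings by $\kappa(w)=\kappa(w0)\cdot\kappa(w1)$. Then \eqref{eq:shift} says that $\kappa(\delta w)\Rightarrow\kappa(w)$ when $|w|=2M-1$. By~\eqref{eq:par} and downward induction on~$|w|$, the same holds for all shorter~$w$:
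\[ \kappa(\delta w)=\kappa(\delta w0)\cdot\kappa(\delta w1)\ \Rightarrow\ \kappa(w0)\cdot\kappa(w1)=\kappa(w). \]
Finally, $\kappa(\lambda)=\kappa(0)\cdot\kappa(1)\Rightarrow\kappa(\lambda)\cdot\kappa(\lambda)\approx\kappa(\lambda)$.
\end{proof}

For the converse we must exclude all terms over~$\Sigma$, including those that are not built with the operation~$\cdot$\,. We construct a model of $R$ with an irreflexive relation that is preserved by every operation. When $n\notin H$, this relation will contain all the moves.

A \emph{value} is one of the following, and these kinds are regarded as disjoint: a label, a set $Z\subseteq\Nat$, a boxed set $\langle Z\rangle$, a natural number, or one of two symbols $\dagger$ and~$*$. The symbol $\dagger$ marks a process that cannot finish, and the numbers count such processes. Let $\sqsubseteq$ be the relation on values that consists of the following pairs:
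\begin{itemize}
\item[-] $\ell\sqsubseteq\ell$ for each label $\ell$;
\item[-] $Z\sqsubseteq Z'$ and $\langle Z\rangle\sqsubseteq\langle Z'\rangle$ whenever $Z'+1\subseteq Z$;
\item[-] $i\sqsubseteq j$ for numbers $i\le j$;
\item[-] ${\dagger}\sqsubseteq{\dagger}$, \ ${*}\sqsubseteq{*}$, \ ${*}\sqsubseteq{\dagger}$, and ${*}\sqsubseteq j$ for each number~$j$.
\end{itemize}
Define a ternary operation on values by
\[
\mu(w,p,q)=\begin{cases}
w+1+\sem{C} & \text{if $w,p$ are sets and $q=\hat C$,}\\
\langle w\rangle & \text{if $w,p$ are sets and $q=\#$,}\\
w\cap Z & \text{if $w,p$ are sets and $q=\langle Z\rangle$,}\\
\dagger & \text{if $w,p$ are sets, $q=\$$ and $w=\emptyset$,}\\
{*} & \text{if $w,p$ are sets, $q=\$$ and $w\ne\emptyset$,}\\
w+1 & \text{if $w,p$ are numbers and $q={\dagger}$,}\\
w & \text{otherwise.}
\end{cases}
\]
By inspection,
\begin{equation}\label{eq:mu}
\mu(w,p,p)=w,\qquad \mu(w,p,*)=w,\qquad \mu(*,p,q)={*}.
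\end{equation}

\begin{lemma}\label{lem:mu}
If $w\sqsubseteq w'$, $p\sqsubseteq p'$ and $q\sqsubseteq q'$, then $\mu(w,p,q)\sqsubseteq\mu(w',p',q')$. If moreover $w$ and $w'$ are numbers with $w<w'$, then the two results are numbers and the first is smaller.
\end{lemma}

\begin{proof}
In both directions, a set is related only to sets, a boxed set only to boxed sets, and a label only to itself. So one of the first five clauses applies to $(w,p,q)$ if and only if one of them applies to $(w',p',q')$. Suppose this happens. For the first three clauses the claim follows from $w'+1\subseteq w$, together with $Z'+1\subseteq Z$ in the third. Now let $q=\$$. If $w=\emptyset$, then $w'=\emptyset$ and both results are~$\dagger$. If $w\neq\emptyset$, the first result is $*$ and the second is $*$ or~$\dagger$.

Suppose that none of the first five clauses applies. If $w$ is a number, so is~$w'$. If $w$ is incremented, then $p$ is a number and $q={\dagger}$. The same then holds for $p'$ and~$q'$, so $w'$ is incremented too. This proves both claims for numbers. If $w={*}$, the first result is $*$ and the second is $*$, $\dagger$ or a number. For every other $w$ the results are $w$ and~$w'$.
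\end{proof}

An \emph{atom} is a pair $(\gamma,w)$ of a free constant~$\gamma$, its \emph{head}, and a value~$w$. Consider the ground terms over $\Sigma$ with atoms as leaves. Call such a term \emph{open} if it follows some left-hand side of $R$ to its result position. Let $\Mod$ be the set of terms with no open subterm. For $i=1,2$, let $\rho_i(u)$ be the value of $u|_{o_i}$ if $u$ follows $l$ to $o_i$ and $u|_{o_i}$ is an atom. In all other cases let $\rho_i(u)={*}$.

We make $\Mod$ a $\Sigma$-algebra. For $g\in\Sigma$ and $u_1,\dots,u_r\in\Mod$, put $u=g(u_1,\dots,u_r)$ and define $g^{\Mod}(u_1,\dots,u_r)$ as follows.
\begin{itemize}
\item[-] If $u$ is not open, it is~$u$.
\item[-] If $u$ is open, $g$ is the root of $l$, and $u|_{o_0}$ is an atom $(\gamma,w)$, it is $\bigl(\gamma,\ \mu(w,\rho_1(u),\rho_2(u))\bigr)$.
\item[-] Otherwise it is $u|_o$, where $o$ is the result position of the rule for~$g$.
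\end{itemize}
Constructors are thus interpreted freely. On atoms the operation $\cdot$ becomes
\begin{equation}\label{eq:atoms}
(\gamma,w)\cdot(\gamma',q)=\bigl(\gamma,\ \mu(w,w,q)\bigr).
\end{equation}

\begin{lemma}\label{lem:model}
$\Mod$ is a model of~$R$.
\end{lemma}

\begin{proof}
Let $\sigma$ assign elements of $\Mod$ to the variables of a rule $l'\to x'$. Below its root, $l'$ has only constructors and variables. So the term formed when its root is evaluated is $u=\sigma(l')$, which is open. The result is~$\sigma(x')$, except that for $l'=l$ the value of an atom may be changed by~$\mu$. But then $\rho_1(u)=\rho_2(u)$ in Case~1, and $\rho_2(u)={*}$ in Case~2. By~\eqref{eq:mu} there is no change.
\end{proof}

Write $\bar h=(h,*)$ and $\bar z=(z,*)$. Let $\lhd$ be the least relation on $\Mod$ such that:
\begin{enumerate}[label=(\alph*)]
\item $(\gamma,w)\lhd(\gamma',w')$ if $w\sqsubseteq w'$ and, in addition, either $\gamma\ne\gamma'$ or $w,w'$ are numbers with $w<w'$;
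\item $g(u_1,\dots,u_r)\lhd g(u_1',\dots,u_r')$ if both terms lie in $\Mod$ and $u_i\lhd u_i'$ for all~$i$;
\item in Case~2 only, $u\lhd\bar z$ and $u\lhd c(\bar z,\dots,\bar z)$ if $u=\bar h$ or the root of $u$ is a destructor.
\end{enumerate}

\begin{lemma}\label{lem:rel}
The relation $\lhd$ is irreflexive and is preserved by every operation of~$\Mod$.
\end{lemma}

\begin{proof}
Clauses (a) and~(c) relate only distinct terms, and $r\ge1$ in~(b). Irreflexivity follows by induction on terms.

Let $u_i\lhd u_i'$ for all~$i$, and put $u=g(u_1,\dots,u_r)$ and $u'=g(u_1',\dots,u_r')$. If $g$ is a constructor, the results are related by~(b). So let $g$ be a destructor, with left-hand side~$l'$. For every non-root position $o$ of~$l'$, one of the following holds:
\begin{enumerate}[label=(\Alph*)]
\item both $u$ and $u'$ follow $l'$ to~$o$, and $u|_o\lhd u'|_o$;
\item neither follows $l'$ to~$o$;
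\item only $u'$ follows $l'$ to~$o$, we are in Case~2, and $u'|_o=\bar z$.
\end{enumerate}
To see this, walk down towards~$o$, starting from the related arguments of $u$ and~$u'$. At each position before~$o$, the term $l'$ has a constructor. If $u$ has this constructor, the current subterms can be related only by~(b). Then $u'$ has it too, and the next subterms are related. If neither term has it, we are in~(B). If only $u'$ has it, the subterms are related by~(c), and that of $u'$ is $c(\bar z,\dots,\bar z)$. This gives (B) or~(C).

If $l'=l$, it follows that $\rho_i(u)\sqsubseteq\rho_i(u')$ for $i=1,2$. Indeed, either (A) holds for $o_i$ with two atoms related by~(a), or both sides are~$*$.

Now let $o$ be the result position of~$l'$. In situation~(B) the results are $u$ and~$u'$, which are related by~(b). In situation~(C) they are $u$ and~$\bar z$, by~\eqref{eq:mu}, and these are related by~(c). In situation~(A), if $u|_o$ and $u'|_o$ are related by~(a), then so are the results, by Lemma~\ref{lem:mu}. If they are related by (b) or~(c), then any atom among the two has value~$*$. So the results are $u|_o$ and $u'|_o$ themselves.
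\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:ct}
Let $R$ be a destructor system with a rule that is not a selector. Then the CT problem modulo $R$ is undecidable. This holds even when $X$, $\theta_1$, and all but one binding of $\theta_2$ are fixed.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:grammar} and~\ref{lem:yes}, it remains to show that the instance has no solution when $n\notin H$. Interpret each free constant $\gamma$ in $\Mod$ as the atom with head $\gamma$ and the following value:
\[ C^i:\ \sem{C},\qquad \ell^i:\ \ell,\qquad b:\ {\dagger},\qquad h,z:\ {*},\qquad a_1,\dots,a_5:\ 0 . \]
Here $C$ ranges over tasks and $\ell$ over labels. By~\eqref{eq:atoms}, for every process $e$ the term $e^i$ evaluates to an atom with value $\sem{e}$ whose head has superscript~$i$. We check that the two sides of each move are related by~$\lhd$.

In Class~I the heads have different superscripts, so only the values have to be compared. For labels this is immediate. If $A\to1$ is a rule, then $\sem{\done}+1\subseteq\sem{A}$. For any other grammar rule, the second component $f$ of the pair satisfies
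\[ \sem{f}+1=\Bigl\{\,4m-3\ \Big|\ m\in\bigcap_i\,(L(B_i)+L(C_i))\Bigr\}\subseteq\sem{A}. \]
For the last kind of pair, $\sem{(\done\wedge\dots\wedge\done)\seq C}=\sem{C}+1$.

In Class~II, the first move has different heads and both values are~$\dagger$, because $\sem{e_n}=\emptyset$. The second has different heads and both values are~$*$. The third has values $0<1$.

In Class~III, the moves of Case~1 have different heads, and values ${*}\sqsubseteq0$ or $0\sqsubseteq0$. The move of Case~2 falls under~(c).

By Lemma~\ref{lem:rel}, for every $t\in T(\Sigma,X)$ the interpretations of $\theta_1(t)$ and $\theta_2(t)$ are related by~$\lhd$, and so they are different. By Lemma~\ref{lem:model}, $\theta_1(t)\not\approx\theta_2(t)$.
\end{proof}

In particular, CT is undecidable for each single rule in~\eqref{eq:rules}. It remains undecidable when the three cryptographic rules are combined with pairing, projections and a free hash function. Thus the undecidability found in~\cite{AHN} for specially built subterm-convergent systems is present in the standard theories that motivated it. By contrast, deduction and static equivalence are decidable in polynomial time for these theories~\cite{AC}.

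\subsection{Destructor systems of selectors}

The hypothesis of Theorem~\ref{thm:ct} is exact among destructor systems. The proof is a saturation argument of the kind used for deduction in~\cite{AC}.

\begin{theorem}\label{thm:sel}
For each fixed destructor system $R$ whose rules are all selectors, the CT problem is decidable in polynomial time.
\end{theorem}

\begin{proof}
Let $S$ be the set of subterms of the terms $\theta_i(x)\nf$, for $i=1,2$ and $x\in X$. Let $\bot$ be a new constant. Put $\alpha(u)=u$ for $u\in S$, and $\alpha(u)=\bot$ otherwise.

A \emph{cap} is either a constructor applied to distinct variables, or a left-hand side in which the subterm at some non-empty prefix of the result position has been replaced by a new variable. There are finitely many caps, and they are linear. We write $Q[u_1,\dots,u_r]$ for an instance of the cap~$Q$. If the $u_j$ are irreducible, this term can be reducible only at the root.

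Let $P\subseteq(S\cup\{\bot\})^2$ be the least set that contains the pairs $(\theta_1(x)\nf,\theta_2(x)\nf)$ and is closed under the following rule: if $Q$ is a cap and $(u_j,u_j')\in P$ for all~$j$, then
\[ \bigl(\alpha(Q[u_1,\dots,u_r]\nf),\ \alpha(Q[u_1',\dots,u_r']\nf)\bigr)\in P . \]
This set can be computed in polynomial time. We show that the instance is solvable if and only if $(s,s)\in P$ for some $s\in S$.

For every pair in $P$ there is a term $t$ such that the pair agrees with $(\theta_1(t)\nf,\theta_2(t)\nf)$ in its components other than~$\bot$. This follows by induction on the construction of~$P$: the rules are left-linear, so a reduction remains valid when occurrences of $\bot$ are replaced by arbitrary terms. This proves the ``if'' direction.

For the other direction we prove two claims about irreducible $t\in T(\Sigma,X)$, by simultaneous induction.
\begin{enumerate}[label=(\roman*)]
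\item The pair $(\alpha(\theta_1(t)\nf),\alpha(\theta_2(t)\nf))$ lies in~$P$.
\item If $\theta_i(t)\nf\notin S$, then $t$ has the form $g(s_1,\dots,s_m)$ and $\theta_i(t)\nf=g(\theta_i(s_1)\nf,\dots,\theta_i(s_m)\nf)$.
\end{enumerate}
Both are clear for variables. Otherwise write $t=Q[t_1,\dots,t_r]$ with the cap $Q$ as large as possible. Fix~$i$, and put
\[ v_j=\theta_i(t_j)\nf,\qquad v=Q[v_1,\dots,v_r],\qquad \tilde v=Q[\alpha(v_1),\dots,\alpha(v_r)]. \]
For (i) it suffices to show that $\alpha(v\nf)=\alpha(\tilde v\nf)$.

If $v$ is irreducible, then (ii) holds and $\tilde v$ is irreducible too. Either all $v_j$ lie in $S$ and $v=\tilde v$, or $\alpha(v)=\alpha(\tilde v)=\bot$.

If $v$ is reducible, then $Q$ comes from a left-hand side. Since $t$ is irreducible, that left-hand side was cut at a constructor. Let $t_j$ be the argument at the cut. This constructor is the root of~$v_j$, and by maximality of $Q$ it is not the root of~$t_j$. So $v_j\in S$, by (ii) for~$t_j$. Hence $v$ and $\tilde v$ reduce to the same subterm of~$v_j$, which lies in~$S$. This proves both claims.

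Now let $t$ be a smallest solution. It is irreducible, since the rules decrease size and $\Sigma$ has no constants. The term $s=\theta_1(t)\nf=\theta_2(t)\nf$ lies in~$S$, for otherwise the arguments of $t$ would be smaller solutions by~(ii). By~(i), $(s,s)\in P$.
\end{proof}

\section{Common Equation Problem}

For string rewriting systems, CT reduces to CE over the same system~\cite{AHN,ACHNP}. There are also theories for which CT is decidable and CE is not~\cite{ACHNP}. The decryption rule separates the two problems in the opposite direction.

We work modulo~$\Rdec$, and treat the variables in the range of a substitution as free constants. Call $\theta$ \emph{injective} if $\theta(s)\approx\theta(t)$ implies $s\approx t$ for all $s,t\in T(\Sigma,X)$.

\begin{lemma}\label{lem:inj}
Injectivity modulo $\Rdec$ is decidable in polynomial time.
\end{lemma}

\begin{proof}
Normalize the terms~$\theta(x)$. We claim that $\theta$ fails to be injective exactly when, for some $x\in X$ and $s\in T(\Sigma,X)$,
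\[ \text{(i)}\ \ s\ne x\text{ and }\theta(x)=\theta(s),\qquad\text{or}\qquad\text{(ii)}\ \ \theta(x)=\enc(u,\theta(s))\text{ for some }u . \]
In either situation $s$ is irreducible, because $\theta(s)$ is. So $\theta$ identifies $x$ with a different normal form, namely $s$ in~(i) and $\enc(\dec(x,s),s)$ in~(ii).

Suppose that neither situation occurs. A smallest pair $s\ne t$ with $\theta(s)=\theta(t)$ would give~(i), so $\theta$ is one-to-one on terms. Let $t$ be irreducible. A redex in $\theta(t)$ would be the image of a subterm $\dec(t_1,t_2)$ of~$t$. If $t_1$ is a variable, this gives~(ii). Otherwise $t_1=\enc(t_3,t_4)$ with $\theta(t_4)=\theta(t_2)$, so $t_4=t_2$ and $t$ is reducible. Thus $\theta$ maps distinct normal forms to distinct normal forms, and is injective.

To test the conditions, mark the subterms of the range from the bottom up. A subterm is marked if it equals some $\theta(y)$ or has two marked arguments. The marked subterms are those of the form~$\theta(s)$. So (i) occurs exactly when two variables have the same image or some $\theta(x)$ has two marked arguments. Likewise, (ii) occurs exactly when some $\theta(x)$ is an encryption with a marked key.
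\end{proof}

\begin{theorem}\label{thm:ce}
An instance of CE modulo $\Rdec$ is solvable if and only if neither substitution is injective. Hence the CE problem modulo $\Rdec$ is decidable in polynomial time.
\end{theorem}

\begin{proof}
The ``only if'' direction is immediate. For the ``if'' direction, choose irreducible terms $p_i\ne q_i$ with $\theta_i(p_i)\approx\theta_i(q_i)$, for $i=1,2$. If $(p_1,q_1)=(p_2,q_2)$, this pair is a solution. Otherwise put $F_i[w]=\dec(\enc(w,p_i),q_i)$ and take any $x\in X$. Then $F_1[F_2[x]]$ and $F_2[F_1[x]]$ are distinct normal forms. Their images under $\theta_1$ are both equivalent to $\theta_1(F_2[x])$, and their images under $\theta_2$ are both equivalent to $\theta_2(F_1[x])$. The time bound follows from Lemma~\ref{lem:inj}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC}
Mart\'{\i}n Abadi and V\'eronique Cortier.
\newblock Deciding knowledge in security protocols under equational theories.
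\newblock {\em Theoretical Computer Science}, 367(1--2):2--32, 2006.

\bibitem{AK}
Tamar Aizikowitz and Michael Kaminski.
\newblock Conjunctive grammars and alternating pushdown automata.
\newblock {\em Acta Informatica}, 50(3):175--197, 2013.

\bibitem{ACHNP}
Z\"umr\"ut Ak\c{c}am, Kimberly~A. Cornell, Daniel~S. Hono~II, Paliath Narendran, and Andrew Pulver.
\newblock On problems dual to unification: The string-rewriting case.
\newblock arXiv:2103.00386.

\bibitem{AHN}
Z\"umr\"ut Ak\c{c}am, Daniel~S. Hono~II, and Paliath Narendran.
\newblock On problems dual to unification.
\newblock arXiv:1706.05607, 2017.

\bibitem{BN}
Franz Baader and Tobias Nipkow.
\newblock {\em Term Rewriting and All That}.
\newblock Cambridge University Press, 1998.

\bibitem{BB}
Brenda~S. Baker and Ronald~V. Book.
\newblock Reversal-bounded multipushdown machines.
\newblock {\em Journal of Computer and System Sciences}, 8(3):315--332, 1974.

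\bibitem{JO}
Artur Je\.z and Alexander Okhotin.
\newblock Conjunctive grammars over a unary alphabet: Undecidability and unbounded growth.
\newblock {\em Theory of Computing Systems}, 46(1):27--58, 2010.

\bibitem{Okh01}
Alexander Okhotin.
\newblock Conjunctive grammars.
\newblock {\em Journal of Automata, Languages and Combinatorics}, 6(4):519--535, 2001.

\bibitem{Okh04}
Alexander Okhotin.
\newblock On the equivalence of linear conjunctive grammars and trellis automata.
\newblock {\em RAIRO Theoretical Informatics and Applications}, 38(1):69--88, 2004.

\bibitem{Ols}
Miroslav Ol\v{s}\'ak.
\newblock Local loop lemma.
\newblock arXiv:1902.08791, 2019.

\bibitem{Otto}
Friedrich Otto.
\newblock On two problems related to cancellativity.
\newblock {\em Semigroup Forum}, 33:331--356, 1986.

\bibitem{OND}
Friedrich Otto, Paliath Narendran, and Daniel~J. Dougherty.
\newblock Equational unification, word unification, and 2nd-order equational unification.
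\newblock {\em Theoretical Computer Science}, 198(1--2):1--47, 1998.

\bibitem{Pla}
David~A. Plaisted.
\newblock Special cases and substitutes for rigid {$E$}-unification.
\newblock {\em Applicable Algebra in Engineering, Communication and Computing}, 10(2):97--152, 2000.

\end{thebibliography}

\section*{Appendix}

We derive Lemma~\ref{lem:grammar} from the following published results.
\begin{itemize}
\item[-] Every recursively enumerable language is a homomorphic image of the intersection of two linear context-free languages~\cite{BB}.
\item[-] Every linear conjunctive language without the empty string is recognized by a trellis automaton~\cite{Okh04}. Finite intersections of linear context-free languages are linear conjunctive.
\item[-] Let $k\ge2$, and let a trellis automaton recognize a language over $\{0,\dots,k-1\}$ in which no string begins with~$0$. Then the set of numbers that these strings denote in base~$k$ is generated by a unary conjunctive grammar~\cite{JO}.
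\item[-] Every conjunctive language without the empty string has a grammar in binary normal form~\cite{Okh01}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:grammar}]
Let $H_0$ be a recursively enumerable, undecidable set of positive integers. Write $\{0^m\mid m\in H_0\}=g(L_1\cap L_2)$, where $g\colon\Delta^*\to0^*$ is a homomorphism and $L_1,L_2\subseteq\Delta^*$ are linear context-free. After renaming, $\Delta=\{2,\dots,k-1\}$ for some~$k$. Since $0\notin H_0$, the strings in $L_1\cap L_2$ are non-empty. Consider the languages $Y_1=\Delta^+0^*$ and
\[ Y_2=\{\,w\,1\,g(w)\mid w\in L_1\cap L_2\,\}=L_110^*\ \cap\ L_210^*\ \cap\ \{\,w\,1\,g(w)\mid w\in\Delta^*\}. \]
The last language is linear, because $g$ takes its values over a single letter. So $Y_1$ and $Y_2$ are recognized by trellis automata. Taking the disjoint union of two grammars, we obtain a grammar in binary normal form in which $L(A_i)$ is the set of numbers denoted by~$Y_i$.

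Let $y$ be the number denoted by $w10^m\in Y_2$, and consider $y-k^n$.
\begin{itemize}
\item[-] If $n=m$, its notation is $w0^{m+1}$, which lies in~$Y_1$.
\item[-] If $n>m$, it is negative or its notation contains the digit~$1$.
\item[-] If $n<m$, its notation is $w\,0\,(k-1)^{m-n}\,0^n$, in which a non-zero digit follows a zero.
\end{itemize}
Thus $y-k^n\in L(A_1)$ if and only if $n=m$. Since $m$ ranges over~$H_0$, we get $H=H_0$.
\end{proof}

\end{document}
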